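# A Short Convergence Analysis of Consensus-ADMM for General QCQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Huang, So and Zoubir on the consensus alternating direction method of multipliers (ADMM) for quadratically constrained quadratic programs (QCQPs). It asserts that, for a large penalty parameter, the augmented Lagrangian never increases and the distance between successive iterates tends to zero. As printed, the theorem is false: both assertions fail on a scalar, strictly feasible QCQP for every parameter above $1/2$. We restate the theorem with the assumptions that its original proof needs, and prove it from one chain of three inequalities. The same chain bounds the augmented Lagrangian from below when the objective matrix is positive definite, which the original paper only observed in simulations. Exact examples show that none of the corrections can be omitted.

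**Keywords:** Augmented Lagrangian function, consensus-ADMM, counterexample, quadratically constrained quadratic program

## 1. Introduction

The consensus-ADMM of Huang and Sidiropoulos [1] handles a possibly non-convex QCQP by giving each of its $m$ constraints a separate copy of the variable. Every constrained subproblem then has a single constraint and can be solved globally. The convergence result in [1] assumes that the consensus residuals and the differences of successive iterates tend to zero.

Huang, So and Zoubir [2] sought to avoid such assumptions. Their theorem concerns a penalty parameter satisfying

$$
\rho>\max\left\{-\frac{\lambda_{\min}}{m},\ \frac{\sqrt{mC}\,\lambda_{\max}+\max\{-\lambda_{\min},0\}}{m}\right\},\tag{1}
$$

where $C$ is an unspecified constant and $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues of the objective matrix. It claims that the augmented Lagrangian is then non-increasing and that the differences of successive iterates tend to zero.

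We do not prove this unconditional statement, because it is false for every choice of $C$ (Section 4). We give a short proof of both conclusions under the assumptions that the argument in [2] needs. One of these, a lower bound on the augmented Lagrangian, turns out to be automatic for a positive definite objective matrix.

Two ideas are borrowed. Weighing the dual ascent against the primal descent is the method of Hong, Luo and Razaviyayn [3] and Li and Pong [4], also followed in [2]. Obtaining a lower bound by telescoping the squared dual norms is taken from Gonçalves, Melo and Monteiro [5, Lemma 3.8]. The general theorems in [3–5] rely on smoothness or range conditions that fail here when $m\ge2$.

Related negative results are known. Non-monotonicity was observed numerically in [1, Section 2.1], with the opposite update order. Non-convergent runs of splitting methods appear in [4, 6], and [7, Appendix C] gives an ADMM two-cycle for every large $\rho$, from a starting point that depends on $\rho$. Our first example uses one starting point for all $\rho$.

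Section 2 recalls the algorithm, and Section 3 contains the theorem and its proof. The counterexamples are in Section 4, and Section 5 concludes.

*Notation:* Vectors and matrices are set in bold. We write $\cdot^{\mathrm T}$ and $\cdot^{\mathrm H}$ for the transpose and conjugate transpose, $\Re\{\cdot\}$ for the real part, and $\mathbf I_n$ for the identity matrix. The symbol $\|\cdot\|_2$ is the Euclidean norm of a vector or the spectral norm of a matrix. Positive definiteness is written $\mathbf X\succ0$.

## 2. Problem Statement and Consensus-ADMM

Given Hermitian matrices $\mathbf A_i\in\mathbb C^{n\times n}$, vectors $\mathbf b_i\in\mathbb C^n$ and real numbers $c_i$, consider

$$
\min_{\mathbf x\in\mathbb C^n}\ f(\mathbf x)\triangleq\mathbf x^{\mathrm H}\mathbf A_0\mathbf x-2\Re\{\mathbf b_0^{\mathrm H}\mathbf x\}
\quad\text{s.t.}\quad \mathbf x\in\mathcal S_i,\quad i=1,\dots,m,\tag{2}
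$$

where each set $\mathcal S_i\triangleq\{\mathbf z:\mathbf z^{\mathrm H}\mathbf A_i\mathbf z-2\Re\{\mathbf b_i^{\mathrm H}\mathbf z\}\le c_i\}$ is non-empty. The algorithm is obtained in three steps.

Step i): Replace the $i$-th constraint by $\mathbf z_i\in\mathcal S_i$ and $\mathbf z_i=\mathbf x$.

Step ii): Attach a scaled dual variable $\mathbf u_i$ to each equality. For $\rho>0$, the augmented Lagrangian is

$$
\mathcal L(\mathbf x,\{\mathbf z_i\},\{\mathbf u_i\})\triangleq f(\mathbf x)+\rho\sum_{i=1}^m\left(\|\mathbf z_i-\mathbf x+\mathbf u_i\|_2^2-\|\mathbf u_i\|_2^2\right).\tag{3}
$$

Step iii): With $\mathbf A_0+m\rho\mathbf I_n\succ0$, minimize $\mathcal L$ over the $\mathbf z_i$, then over $\mathbf x$, and update the dual variables:

$$
\mathbf z_i^{(k+1)}\in\arg\min_{\mathbf z\in\mathcal S_i}\|\mathbf z-\mathbf x^{(k)}+\mathbf u_i^{(k)}\|_2^2,\tag{4a}
$$

$$
\mathbf x^{(k+1)}=(\mathbf A_0+m\rho\mathbf I_n)^{-1}\Big[\mathbf b_0+\rho\sum_{i=1}^m\big(\mathbf z_i^{(k+1)}+\mathbf u_i^{(k)}\big)\Big],\tag{4b}
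$$

$$
\mathbf u_i^{(k+1)}=\mathbf u_i^{(k)}+\mathbf z_i^{(k+1)}-\mathbf x^{(k+1)}.\tag{4c}
$$

This is the update order of [2]. Ties in (4a) may be broken arbitrarily. The value of (3) at the $k$-th iterate is denoted by $\mathcal L^{(k)}$.

## 3. Convergence Analysis

We call the $k$-th iterate *consistent* if

$$
\mathbf z_i^{(k)}\in\mathcal S_i\ \text{ for all } i,\qquad \rho\sum_{i=1}^m\mathbf u_i^{(k)}=\mathbf A_0\mathbf x^{(k)}-\mathbf b_0.\tag{5}
$$

Every iterate with $k\ge1$ is consistent. The inclusion comes from (4a), and the equality from inserting (4c) into (4b).

**Remark 1.** We state the theorem for a consistent initial point. It applies to any other initial point from $k=1$ onward.

**Theorem.** *Let the initial point be consistent, and let $C\ge0$ satisfy*

$$
2\sum_{i=1}^m\big\|\mathbf u_i^{(k+1)}-\mathbf u_i^{(k)}\big\|_2^2\le C\,\Big\|\sum_{i=1}^m\big(\mathbf u_i^{(k+1)}-\mathbf u_i^{(k)}\big)\Big\|_2^2\qquad\text{for all }k\ge0.\tag{6}
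$$

*If*

$$
\rho>\frac{\sqrt{mC}\,\|\mathbf A_0\|_2+\max\{-\lambda_{\min},0\}}{m},\tag{7}
$$

*then:*

- *$\mathcal L^{(k+1)}\le\mathcal L^{(k)}$ for all $k\ge0$;*
- *$\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|_2\to0$, provided that $\{\mathcal L^{(k)}\}$ is bounded from below;*
- *$\mathcal L^{(k)}\ge\inf_j f(\mathbf x^{(j)})$ for all $k\ge0$. In particular, the proviso holds if $\mathbf A_0\succ0$ or if $\{\mathbf x^{(k)}\}$ is bounded.*

*Proof.* Put $\tau\triangleq\sqrt{mC}\,\|\mathbf A_0\|_2$. Condition (7) says exactly that $m\rho>\tau$ and $\varepsilon\triangleq m\rho+\lambda_{\min}-\tau>0$. Fix $k$, and write

$$
\boldsymbol\delta\triangleq\mathbf x^{(k+1)}-\mathbf x^{(k)},\qquad
\mathbf d_i\triangleq\mathbf u_i^{(k+1)}-\mathbf u_i^{(k)},\qquad
\mathcal M^{(k)}\triangleq\mathcal L\big(\mathbf x^{(k+1)},\{\mathbf z_i^{(k+1)}\},\{\mathbf u_i^{(k)}\}\big).
$$

All three statements follow from the chain

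$$
\mathcal M^{(k)}\ \overset{\text{(a)}}{\le}\ \mathcal L^{(k+1)}\ \overset{\text{(b)}}{\le}\ \mathcal M^{(k)}+\tau\|\boldsymbol\delta\|_2^2\ \overset{\text{(c)}}{\le}\ \mathcal L^{(k)}-\varepsilon\|\boldsymbol\delta\|_2^2.\tag{8}
$$

For (a) and (b), note that $\mathbf u_i$ enters (3) only through the term $2\rho\Re\{\mathbf u_i^{\mathrm H}(\mathbf z_i-\mathbf x)\}$. We have $\mathbf z_i^{(k+1)}-\mathbf x^{(k+1)}=\mathbf d_i$ by (4c), and $\rho\sum_i\mathbf d_i=\mathbf A_0\boldsymbol\delta$ by (5). Hence (6) gives

$$
\mathcal L^{(k+1)}-\mathcal M^{(k)}=2\rho\sum_{i=1}^m\|\mathbf d_i\|_2^2\le\frac C\rho\|\mathbf A_0\boldsymbol\delta\|_2^2\le\frac{\tau^2}{m\rho}\|\boldsymbol\delta\|_2^2\le\tau\|\boldsymbol\delta\|_2^2 .
$$

For (c), step (4a) cannot increase $\mathcal L$, because $\mathbf z_i^{(k)}\in\mathcal S_i$. Step (4b) minimizes a quadratic with matrix $\mathbf A_0+m\rho\mathbf I_n$. Hence

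$$
\mathcal L^{(k)}\ge\mathcal L\big(\mathbf x^{(k)},\{\mathbf z_i^{(k+1)}\},\{\mathbf u_i^{(k)}\}\big)=\mathcal M^{(k)}+\boldsymbol\delta^{\mathrm H}(\mathbf A_0+m\rho\mathbf I_n)\boldsymbol\delta\ge\mathcal M^{(k)}+(\tau+\varepsilon)\|\boldsymbol\delta\|_2^2 .
$$

By (8), $\varepsilon\|\boldsymbol\delta\|_2^2\le\mathcal L^{(k)}-\mathcal L^{(k+1)}$. This proves the first statement. It also proves the second, since a non-increasing sequence that is bounded from below converges.

For the third, monotonicity, (a) and (4c) give, for every $j\ge k$,

$$
\mathcal L^{(k)}\ge\mathcal M^{(j)}=f(\mathbf x^{(j+1)})+\rho\sum_{i=1}^m\big(\|\mathbf u_i^{(j+1)}\|_2^2-\|\mathbf u_i^{(j)}\|_2^2\big).
$$

Averaging over $j=k,\dots,k+N-1$ yields $\mathcal L^{(k)}\ge\inf_jf(\mathbf x^{(j)})-\frac\rho N\sum_i\|\mathbf u_i^{(k)}\|_2^2$. Now let $N\to\infty$. ∎

**Remark 2.** The statement differs from the printed one in four places, each needed by the original proof.

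1. Inequality (6) is step (8c) of [2], where $C$ enters. Remark 2 of [2] states it without the factor $2$, and infers it from boundedness of the left-hand side. That inference is invalid, since the sum on the right may cancel.
2. Consistency at $k=0$ is used in steps (8d) and (10b) of [2].
3. A lower bound on $\mathcal L^{(k)}$ is used when the descent inequalities are summed in [2].
4. Step (8d) of [2] requires $\|\mathbf A_0\|_2$ in place of $\lambda_{\max}$. Conditions (1) and (7) coincide when $\lambda_{\max}\ge-\lambda_{\min}$, and so for every positive semidefinite $\mathbf A_0$. Whenever $\lambda_{\max}>0$, condition (7) is (1) with the constant $C\|\mathbf A_0\|_2^2/\lambda_{\max}^2$.

**Remark 3.** The simplification comes from the two intermediate quantities in (8). The number $\tau$ separates the dual ascent from the primal descent, so there is no quadratic inequality in $\rho$ to solve and then relax. The value $\mathcal M^{(k)}$ serves both the descent estimate and the lower bound. The norm expansions, gradients and strong convexity results used in [2] are not needed.

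**Remark 4.** For $m=1$, inequality (6) always holds with $C=2$. Moreover, with $\mathbf r=\mathbf z_1^{(k)}-\mathbf x^{(k)}$, conditions (5) and (7) give

$$
\mathcal L^{(k)}=f(\mathbf z_1^{(k)})+\mathbf r^{\mathrm H}(\rho\mathbf I_n-\mathbf A_0)\mathbf r\ge f(\mathbf z_1^{(k)}).
$$

Both conclusions therefore hold under (7) whenever (2) has a finite optimal value. Tight parameter ranges for this classical case are given in [8]. For $m\ge2$, inequality (6) is a real restriction on the run, and the run itself depends on $\rho$.

## 4. Counterexamples

This section shows that the corrections in Remark 2 are necessary. It is not used in the proof above. Every projection that occurs is unique.

**Example 1 (the printed theorem fails for every $C$).** Let $n=1$ and $m=2$, and consider

$$
\min_{x\in\mathbb C}\ |x|^2\quad\text{s.t.}\quad|x|^2\ge9,\quad|x|^2\ge4 .
$$

Start from the consistent point $x^{(0)}=0$, $(z_1^{(0)},z_2^{(0)})=(3,-2)$, $(u_1^{(0)},u_2^{(0)})=(\frac54,-\frac54)$. Take any $\rho>\frac12$, and define

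$$
y_0=0,\qquad y_{k+1}=\frac{\rho-y_k}{2\rho+1}.
$$

By induction, $0\le y_k<\frac12$. We claim that, with $s=(-1)^k$,

$$
x^{(k)}=sy_k,\qquad(z_1^{(k)},z_2^{(k)})=(3s,-2s),\qquad u_{1,2}^{(k)}=s\Big(\frac{y_k}{2\rho}\pm\frac54\Big).\tag{9}
$$

This holds at $k=0$. Assume it at $k$, and put $t=(1-\frac1{2\rho})y_k\in[0,\frac12)$. The points projected in (4a) are $s(t-\frac54)$ and $s(t+\frac54)$. Both have modulus in $(0,2)$, so their projections are $-3s$ and $2s$. Then (4b) gives $x^{(k+1)}=-sy_{k+1}$. The new dual variables have sum $x^{(k+1)}/\rho$ by (5), and difference $\frac52s-5s=-\frac52s$ by (4c). This proves (9).

Substituting (9) into (3) gives

$$
\mathcal L^{(k)}=\tfrac{51}{2}\rho-(2\rho-1)\,y_k(1-y_k).
$$

The difference $y_{k+1}-y_k=(-1)^k(2\rho+1)^{-k}y_1$ is negative for odd $k$, and $y(1-y)$ is strictly increasing on $[0,\frac12]$. Also $y_k\to\rho/(2\rho+2)$. Therefore

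$$
\mathcal L^{(k+1)}>\mathcal L^{(k)}\ \text{ for every odd }k,\qquad|x^{(k+1)}-x^{(k)}|\to\frac{\rho}{\rho+1}\ne0 .
$$

Thus no lower threshold on $\rho$ ensures either conclusion, even if it may depend on the data and the initial point. Here (6) forces $C>25\rho^2$, which is incompatible with (7).

**Example 2 (the initialization).** The simulations in [2] start from a feasible $\mathbf x^{(0)}$ with $\mathbf u_i^{(0)}=\mathbf 0$. Taking $\mathbf z_i^{(0)}=\mathbf x^{(0)}$, we get $\mathbf z_i^{(1)}=\mathbf z_i^{(0)}$ and $\mathbf d_i=-\boldsymbol\delta$ in the first step. The two identities used to prove (8) then give

$$
\mathcal L^{(1)}-\mathcal L^{(0)}=\boldsymbol\delta^{\mathrm H}(m\rho\mathbf I_n-\mathbf A_0)\boldsymbol\delta .
$$

This is positive whenever $m\rho>\lambda_{\max}$ and $\mathbf A_0\mathbf x^{(0)}\ne\mathbf b_0$. So consistency is needed at $k=0$, even for $m=1$.

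This initialization does not ensure monotonicity at later steps either. Take $f(x)=|x|^2+2\Re\{x\}$, $\mathcal S_1=\{x:\Re\{x\}\ge0\}$ and $\mathcal S_2=\mathbb C$, and start all variables at $0$. Multiplying the variables by $\rho$ leaves (4a) and (4c) unchanged, and turns (4b) into

$$
x^{(k+1)}=\frac{-1+\sum_i\big(z_i^{(k+1)}+u_i^{(k)}\big)}{2+1/\rho}.
$$

Each rescaled iterate is continuous in $1/\rho$, and the limits as $\rho\to\infty$ are as follows.

| $k$ | $\rho(z_1,z_2)$ | $\rho x$ | $\rho(u_1,u_2)$ | $\rho\mathcal L^{(k)}$ |
|---|---|---|---|---|
| 1 | $(0,0)$ | $-1/2$ | $(1/2,1/2)$ | $1/2$ |
| 2 | $(0,-1)$ | $-1/2$ | $(1,0)$ | $1/2$ |
| 3 | $(0,-1/2)$ | $-1/4$ | $(5/4,-1/4)$ | $3/8$ |
| 4 | $(0,0)$ | $0$ | $(5/4,-1/4)$ | $0$ |
| 5 | $(0,1/4)$ | $1/8$ | $(9/8,-1/8)$ | $-1/32$ |
| 6 | $(0,1/4)$ | $1/8$ | $(1,0)$ | $1/32$ |

Hence $\mathcal L^{(6)}>\mathcal L^{(5)}$ for all large $\rho$, although the problem is convex.

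**Example 3 (the lower bound).** Write vectors in $\mathbb C^2$ as $[\alpha,\beta]^{\mathrm T}$. Take $f=|\alpha|^2-|\beta|^2$, $\mathcal S_{1,2}=\{|\alpha\mp\eta\beta|^2\le0\}$ and $\rho=2$. For $\eta>0$ the feasible set is $\{\mathbf 0\}$, so the problem has a solution.

By symmetry and (5), the iteration preserves the form

$$
\mathbf x=[0,t]^{\mathrm T},\qquad \mathbf u_{1,2}=[\pm v,-t/4]^{\mathrm T},\qquad t,v\in\mathbb R.
$$

It acts on $(t,v)$ by a real matrix that is continuous in $\eta$ and equals $\operatorname{diag}(\frac43,1)$ at $\eta=0$. For small $\eta>0$, this matrix has a real eigenvalue $\mu>1$ with an eigenvector $(1,v)$ satisfying $|v|\le\frac14$.

Start from that eigenvector, with $\mathbf z_i^{(0)}=\mathbf 0$. Then (6) reads $1+16v^2\le C$, so both (6) and (7) hold with $C=2$. Yet $\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|_2=(\mu-1)\mu^k\to\infty$. The proviso in the second statement cannot be dropped, even for a solvable problem.

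**Example 4 (the constants).** First take $n=m=1$, $f(x)=-|x|^2$, $\mathcal S_1=\{0\}$ and $\rho=\frac32$. Start from $(x,z_1,u_1)=(1,0,-\frac23)$. Conditions (1), (5) and (6) hold with $C=2$, but $x^{(k)}=(-2)^k$ and $\mathcal L^{(k)}=\frac52\cdot4^k$. So $\lambda_{\max}$ cannot replace $\|\mathbf A_0\|_2$ in (7).

Next take $n=m=2$ and $\rho=\frac53$, with the feasible problem

$$
f=|\alpha|^2+|\beta|^2,\qquad \mathcal S_1=\{|\alpha|^2\ge17^2\},\qquad \mathcal S_2=\{7|\alpha|^2-|\beta|^2\le7\}.
$$

Let $\mathbf e=[1,0]^{\mathrm T}$. The projection of $8\mathbf e$ onto $\mathcal S_2$ is $\mathbf e$, because $|\alpha-8|^2+|\beta|^2\ge8|\alpha-1|^2+49$ on $\mathcal S_2$. Substitution into (4a)–(4c) now shows that

$$
(\mathbf x,\mathbf z_1,\mathbf z_2,\mathbf u_1,\mathbf u_2)^{(k)}=(-1)^k(5\mathbf e,\,17\mathbf e,\,-\mathbf e,\,6\mathbf e,\,-3\mathbf e)
$$

is a consistent run. It satisfies (6) without the factor $2$ for $C=5$, and (7) holds since $\frac53>\frac{\sqrt{10}}2$. But $\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|_2=10$ for all $k$, although $\mathbf A_0\succ0$. So the factor $2$ cannot be omitted.

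## 5. Conclusion

A large penalty parameter alone ensures neither a monotone augmented Lagrangian nor vanishing steps in the consensus-ADMM, so the theorem of [2] does not hold as printed. With the assumptions of its proof made explicit, both conclusions follow from the single chain (8). Under (6) and (7), that chain also proves the lower bound for $\mathbf A_0\succ0$ that [2] observed numerically.
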